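# AN ELEMENTARY CONVERGENCE PROOF FOR LASSERRE'S MOMENT BOUNDS, WITH THE SHARP GROWTH CONDITION

Claude

*Autonomous unpublished manuscript*

Lasserre's semidefinite programs approximate the largest probability of a compact semialgebraic set under finitely many moment conditions. The program of order $r$ involves a ball of squared radius $A(r)\to\infty$. Under his hypotheses (an algebraic certificate of compactness and an interior moment vector), we prove convergence whenever $A(r)^{D/2}=o(r)$, where $D$ is the largest order of a prescribed moment. A counting argument with random signs replaces Putinar's theorem, and no duality is used. The published statement does not restrict the growth of $A(r)$ and is false in that form. We show that it holds for all admissible data exactly when $A(r)=r^{o(1)}$.

*Key words and phrases.* Tchebycheff bounds, moment problem, semidefinite programming, exchangeability.

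## 1. Introduction.

Let $S\subset\mathbb R^n$ be a compact semialgebraic set, and let $\Phi$ be the set of probability measures with prescribed moments $\gamma_\alpha$, for $\alpha$ in a finite set $\Gamma$. The best Tchebycheff-type bound for $S$ is $\rho^*:=\sup_{\mu\in\Phi}\mu(S)$. Lasserre [9] approximates it by semidefinite programs $\mathbb Q_r$. Their unknowns stand for the moments of two measures, one on $S$ and one on a growing ball $\{\|x\|^2\le A(r)\}$. His main convergence theorem [9, Theorem 3.9] asserts that $\sup\mathbb Q_r\to\rho^*$ if $S$ satisfies Putinar's compactness condition and $\gamma$ is interior to the moment space.

The argument in [9] obtains an optimal polynomial from Isii's duality theorem [7], applies Putinar's Positivstellensatz [13] to it twice, and concludes by semidefinite duality. For fixed compact supports, Lasserre [11] and Tacchi [19] instead pass to a limit of feasible solutions and invoke the moment form of Putinar's theorem. In both approaches that theorem carries the difficulty. It is proved through the spectral theorem or an abstract representation theorem (see Schmüdgen [16, Chapter 12]), or through Pólya's theorem (Schweighofer [17]).

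However, neither approach controls a ball that grows with $r$. In fact, **the theorem is false as printed**, even for the choice $A(r)=r$ suggested in [9]. The original argument gives convergence when $A(r)$ grows sufficiently slowly, at an unspecified speed depending on the data. Lasserre [10] added such a proviso to his companion theorem on lower bounds, which we do not treat.

In this paper we turn feasible solutions of $\mathbb Q_r$ directly into measures, by one finite formula that serves for both $S$ and the growing ball. Under the two hypotheses above, this proves the theorem whenever $A(r)^{D/2}=o(r)$, where $D$ is the largest order of a prescribed moment. The whole proof consists of Propositions 3.1, 3.2 and 3.4 and the three steps that open Section 5.

The tools are finite-dimensional convexity, weak compactness of measures on a cube and the Weierstrass theorem. The Krivine–Stengle theorem is quoted once, to rewrite the hypothesis on $S$, as in the standard proofs of Putinar's theorem. It is not needed if a ball constraint is among the inequalities defining $S$.

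The ingredients are classical. Our formula is the Bernstein polynomial construction from Hausdorff's moment problem (see Hildebrandt and Schoenberg [6]), and its error is estimated as in the finite de Finetti theorem of Diaconis and Freedman [4]. Related methods were applied to polynomial optimization on the cube by de Klerk and Laurent [3] and Laurent and Slot [12], and on the sphere by Doherty and Wehner [5]. Our contribution is the direct proof they yield here, together with the exact growth conditions.

The remaining results are not used in the main proof. They show that it covers every sequence $A(r)$ for which the printed statement is true, namely $A(r)=r^{o(1)}$. They also show that for a class of index sets containing all the usual ones, the exact condition is $A(r)=o(r^2)$, which allows $A(r)=r$. The proofs of the theorems are collected in Section 5.

## 2. Notation and definitions.

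Measures are finite, nonnegative Borel measures. Fix a finite set $\Gamma\subset\mathbb N^n$ containing $0$, and a vector $\gamma\in\mathbb R^\Gamma$ with $\gamma_0=1$. Put $D:=\max_{\alpha\in\Gamma}|\alpha|$ and

$$\Phi:=\Big\{\mu \;\Big|\; \int x^\alpha\,d\mu=\gamma_\alpha,\ \alpha\in\Gamma\Big\},\qquad S:=\{x\in\mathbb R^n\mid g_k(x)\ge0,\ k=1,\dots,m\},$$

where the $g_k$ are polynomials. Let $d_k:=\lceil(\deg g_k)/2\rceil$.

*Moment space.* This is the convex cone of all vectors $(\int x^\alpha d\mu)_{\alpha\in\Gamma}$, as $\mu$ ranges over the measures integrating these monomials. In [9], $\mu(S)$ is carried along as an extra coordinate. For the sets considered there this gives the same interior condition on $\gamma$, since a projection maps the interior of a full-dimensional convex set onto the interior of its image.

*Moment and localizing matrices.* A vector $y=(y_\alpha)_{|\alpha|\le2r}$ defines a linear functional $L_y$ by $L_y(x^\alpha)=y_\alpha$. The matrices $M_k(y)$ and $M_k(gy)$ represent the quadratic forms $f\mapsto L_y(f^2)$ and $f\mapsto L_y(gf^2)$ on polynomials of degree at most $k$.

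*The cone of a ball.* For $R>0$, let $T_k(R)$ consist of the polynomials

$$\sigma_0+(R^2-\|x\|^2)\sigma_1,$$

where $\sigma_0$ and $\sigma_1$ are sums of squares, with $\deg\sigma_0\le2k$ and $\deg\sigma_1\le2k-2$. This cone increases with $k$ and decreases with $R$. Multiplying out gives

$$T_k(R)\,T_l(R)\subset T_{k+l}(R),\tag{2.1}$$

$$2R\,(R\pm x_i)=(R\pm x_i)^2+\sum_{j\ne i}x_j^2+(R^2-\|x\|^2)\in T_1(R).\tag{2.2}$$

## 3. Upper bounds on $\mu(S)$.

Throughout, $A(r)>0$ and $A(r)\to\infty$. Put $\theta_r(x):=A(r)-\|x\|^2$. For $r\ge\max(1,D/2,d_1,\dots,d_m)$, the program of [9, (3.13)] is

$$\mathbb Q_r\to\begin{cases}\sup y_0,\\ M_r(y)\succeq0,\quad M_{r-d_k}(g_ky)\succeq0,&k=1,\dots,m,\\ M_r(z)\succeq0,\quad M_{r-1}(\theta_rz)\succeq0,\\ y_\alpha+z_\alpha=\gamma_\alpha,&\alpha\in\Gamma.\end{cases}\tag{3.1}$$

The matrix constraints on $z$ say exactly that $L_z\ge0$ on $T_r(\sqrt{A(r)})$. Every feasible solution has $y_0,z_0\in[0,1]$.

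We begin with the key construction.

**PROPOSITION 3.1.** *Let $N\ge1$, and let $L$ be a linear functional on the polynomials of degree at most $2nN$, nonnegative on $T_{nN}(R)$, with $L(1)\le1$. There is a measure $\nu$ on $[-R,R]^n$, of mass $L(1)$, such that*

$$\Big|\int x^\alpha\,d\nu-L(x^\alpha)\Big|\le\frac{|\alpha|^2R^{|\alpha|}}{N}\qquad\text{for }|\alpha|\le N.\tag{3.2}$$

PROOF. Give each array of signs $e=(e_{ij})\in\{-1,1\}^{n\times N}$ the weight

$$w(e):=L\Big(\prod_{i,j}\frac{1+e_{ij}x_i/R}{2}\Big).$$

By (2.1) and (2.2), $w(e)\ge0$. Summing over one sign at a time gives, for every set $J$ of positions,

$$\sum_e w(e)\prod_{(i,j)\in J}e_{ij}=L\Big(\prod_{(i,j)\in J}\frac{x_i}R\Big).\tag{3.3}$$

In particular, the total weight is $L(1)$. Let $\nu$ be the image of $w$ under the map $e\mapsto\big(\frac RN\sum_je_{ij}\big)_{i\le n}$.

Write $x^\alpha=x_{i_1}\cdots x_{i_k}$, with $k=|\alpha|$. Then $R^{-k}\int x^\alpha d\nu$ is the average, over $(j_1,\dots,j_k)\in\{1,\dots,N\}^k$, of the numbers

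$$\sum_e w(e)\,e_{i_1j_1}\cdots e_{i_kj_k}\in[-1,1].$$

When $j_1,\dots,j_k$ are distinct, this number equals $R^{-k}L(x^\alpha)$ by (3.3). Such tuples exist because $k\le N$, and the other tuples form a fraction at most $k^2/(2N)$ of the total. This gives (3.2). $\square$

The next two propositions are known, and we prove them for completeness. The first is due to Richter [15].

**PROPOSITION 3.2.** *For every $\mu\in\Phi$ there is a finitely supported $\nu\in\Phi$ with $\nu(S)=\mu(S)$.*

PROOF. Put $F:=(\mathbb 1_S,(x^\alpha)_{\alpha\in\Gamma})$ and $b:=\int F\,d\mu$. Choose a Borel set $X$ of full measure for which the affine hull $H$ of $F(X)$ has least dimension. Then $b\in H$, and it suffices to show that $b$ lies in the convex hull of $F(X)$. If not, some nonconstant affine function $h$ on $H$ vanishes at $b$ and is nonnegative on $F(X)$. Since $\int_X h(F)\,d\mu=0$, the set $\{x\in X\mid h(F(x))=0\}$ has full measure. This contradicts minimality. $\square$

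The hypothesis on $S$ is [9, Assumption 3.8], except that we do not need $S$ to have interior points.

**ASSUMPTION 3.3.** *There are sums of squares $u_0,\dots,u_m$ such that, with $u:=u_0+\sum_kg_ku_k$, the set $\{u\ge0\}$ is compact.*

**PROPOSITION 3.4.** *Under Assumption 3.3, there are $R_0>0$ and an integer $c\ge0$ such that $L_y\ge0$ on $T_{r-c}(R_0)$ whenever $r>c$ and $(y,z)$ is feasible for $\mathbb Q_r$.*

This is immediate if some $g_k$ equals $R_0^2-\|x\|^2$. In general we follow Berr and Wörmann [1].

PROOF. Let $U$ be the set of all $\sigma_0+u\sigma_1$ with $\sigma_0,\sigma_1$ sums of squares. The Krivine–Stengle theorem [8, 18] states that if a polynomial $\theta$ is strictly positive on $\{u\ge0\}$, then $s\theta=1+t$ for some $s,t\in U$. Apply it to $\theta:=R^2-\|x\|^2$, with $R$ large. Then $(1+t)\theta=s\theta^2\in U$, so $(1+t)T_k(R)\subset U$ for all $k$.

By (2.1) and (2.2), induction with the identity $2(1\pm fg)=(1+f)(1\pm g)+(1-f)(1\mp g)$ gives $1\pm(x/R)^\alpha\in T_{|\alpha|}(R)$. Hence $b-t\in T_k(R)$ for some $k$ and some constant $b>0$. It follows that

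$$b+b^2/4-t=(1+t)(b-t)+(b/2-t)^2\in U.$$

With $R_0:=R(1+b/2)$, we obtain

$$R_0^2-\|x\|^2=(1+t)\theta+t\|x\|^2+R^2(b+b^2/4-t)\in U.$$

Thus $R_0^2-\|x\|^2$ is a finite sum of terms $h^2$ and $g_kh^2$. Take $c\ge\deg h+\max_kd_k$ for all these $h$. If $\deg f\le r-c$, the constraints of $\mathbb Q_r$ make $L_y$ nonnegative on $f^2$ and on $f^2$ times each term. $\square$

We can now state the main result.

**THEOREM 3.5.** *Let Assumption 3.3 hold, let $\gamma$ be interior to the moment space, and let $A(r)\to\infty$ with $A(r)^{D/2}=o(r)$. Then*

$$\sup\mathbb Q_r\to\rho^*=\sup_{\mu\in\Phi}\mu(S).\tag{3.4}$$

*If some $\mu\in\Phi$ attains $\rho^*$, then also $\sup\mathbb Q_r\ge\rho^*$ for all large $r$.*

REMARK 3.6. In [9], the degree of the certificate (5.3) depends on the ball, and hence on $r$. The order $r$ is then chosen to exceed that degree. This circularity is the reason a growth condition is needed. Theorem 3.5 shows that $A(r)=\log(1+r)$, for example, works for all data satisfying its other hypotheses.

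### 3.1. *The case of stable moment conditions.*

Call $\Gamma$ *stable* if $\beta\in\Gamma$ whenever $\alpha\in\Gamma$, $\beta\in\mathbb N^n$ and $\alpha-\beta\in2\mathbb N^n$. The sets $\{|\alpha|\le D\}$ are stable, and so are the index sets displayed in Examples 1–6 of [9].

**THEOREM 3.7.** *If $\Gamma$ is stable, Theorem 3.5 holds with $A(r)^{D/2}=o(r)$ replaced by $A(r)=o(r^2)$.*

## 4. Limits on the growth of the ball.

In this section we show that the growth conditions are necessary. The starting point is Robinson's nonnegative polynomial that is not a sum of squares, with Hilbert's argument for that fact (see Reznick [14]).

EXAMPLE 1. For $v\in\mathbb R^2$, put $a=v_1^2$, $b=v_2^2$ and

$$P(v):=a^3+b^3+1-(a^2+b^2)-(a+b)+ab(3-a-b).$$

Schur's inequality for the triple $(a,b,1)$ says that $P\ge0$. On the disk $\|v\|\le1/2$ we have $P\ge1-\frac1{16}-\frac14>\frac12$.

Let $\mu_0$ give mass $1/6$ to each of the points $(\pm1,0),(0,\pm1)$, and mass $1/12$ to each of the four points $(\pm1,\pm1)$. The polynomial $P$ vanishes at all eight points. Let $G$ be the standard Gaussian measure, for which $\int P\,dG=20$, and put

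$$\mu_1:=\tfrac{799}{800}\mu_0+\tfrac1{800}G.$$

Then $\int P\,d\mu_1=1/40$. Consequently, *every measure with the same moments as $\mu_1$ up to order 6 gives the disk mass at most $1/20$.* These moments form an interior point of the moment space. Otherwise a supporting hyperplane would give a nonzero polynomial $p\ge0$ with $\int p\,d\mu_1=0$, which the Gaussian part forbids.

On polynomials of degree at most 6, define

$$\Lambda(p):=\int p\,d\mu_1-\tfrac1{10}p(0).$$

The product of the second difference operators in $v_1$ and $v_2$ annihilates every $f$ of degree at most 3. Hence $4f(0)$ equals twice the sum of $f$ over the first four points, minus its sum over the last four. So $|f(0)|\le3\int|f|\,d\mu_0$, and $f(0)^2\le9\int f^2d\mu_0$. Therefore

$$\Lambda(f^2)\ge\tfrac1{800}\int f^2\,dG>0\qquad\text{if }f\ne0\text{ and }\deg f\le3.\tag{4.1}$$

**PROPOSITION 4.1.** *There is a constant $K$ such that, for every $r\ge3$, the functional $\Lambda$ has a linear extension $L_r$ to all polynomials in $v$ that is nonnegative on $T_r(Kr)$.*

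The closest result we know is the rate $r^{-6}$ for the Motzkin form on a cube, announced with a formal verification by Blomenhofer et al. [2, Theorem 2.15]. After rescaling, it exhibits the same proportionality between radius and degree. We do not use it.

**THEOREM 4.2.** *In each of the following cases there are a ball $S$, defined by one quadratic inequality, and a vector $\gamma$ interior to the moment space, such that $\rho^*\le1/20$ while $\sup\mathbb Q_r\ge1/10$ for infinitely many $r$.*

(a) *$\limsup A(r)/r^2>0$. Here one may take $n=2$ and $\Gamma=\{|\alpha|\le6\}$.*

(b) *$\limsup\log A(r)/\log r>0$, as for $A(r)=r$. Here one may take $n=3$ and a suitable $\Gamma$.*

Theorems 3.5, 3.7 and 4.2 together give the exact range of validity.

**COROLLARY 4.3.** *Fix a sequence $A(r)\to\infty$. The convergence (3.4) holds for all data satisfying the hypotheses of [9, Theorem 3.9] if and only if $\log A(r)/\log r\to0$. It holds for all such data with stable $\Gamma$ if and only if $A(r)=o(r^2)$.*

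## 5. Proofs.

**PROOF OF THEOREM 3.5.**

*Step 1: the lower estimate.* Let $\mu\in\Phi$, and take $\nu$ from Proposition 3.2. For large $r$, the ball $\{\theta_r\ge0\}$ contains the support of $\nu$. The moments of the restrictions of $\nu$ to $S$ and to its complement are then feasible for $\mathbb Q_r$, so $\sup\mathbb Q_r\ge\mu(S)$. This proves both $\liminf\sup\mathbb Q_r\ge\rho^*$ and the last assertion of the theorem.

*Step 2: a measure on $S$.* Let $\bar\rho:=\limsup\sup\mathbb Q_r$. Along a subsequence, choose feasible solutions $(y^r,z^r)$ with $y^r_0\to\bar\rho$. Take $R_0$ and $c$ from Proposition 3.4, and put $N:=\lfloor(r-c)/n\rfloor$.

Proposition 3.1 turns $L_{y^r}$ into a measure of mass $y_0^r\le1$ on the fixed cube $[-R_0,R_0]^n$. Along a further subsequence, these measures converge weakly to a measure $\varphi$. By (3.2),

$$y^r_\alpha\to\int x^\alpha\,d\varphi\qquad\text{for every }\alpha\in\mathbb N^n.\tag{5.1}$$

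Hence $\int g_kf^2\,d\varphi\ge0$ for every polynomial $f$, and by the Weierstrass theorem for every continuous $f$. Taking $f=\min(g_k,0)$ gives $\varphi(\{g_k<0\})=0$. Thus $\varphi$ is carried by $S$, and $\varphi(S)=\bar\rho$.

*Step 3: completing it to a member of $\Phi$.* Apply Proposition 3.1 to $L_{z^r}$, with $R=\sqrt{A(r)}$ and the same $N$. Since $R^D/N\to0$, we obtain measures $\psi_r$ with

$$\int x^\alpha\,d\psi_r-z^r_\alpha\to0\qquad\text{for }\alpha\in\Gamma.\tag{5.2}$$

By (5.1) and (5.2), the moment vector $\gamma^r\in\mathbb R^\Gamma$ of $\varphi+\psi_r$ tends to $\gamma$.

Fix $0<t<1$. Then $\gamma-(1-t)\gamma^r$ tends to $t\gamma$, which is interior to the moment space. For large $r$ it is therefore the moment vector of a measure $\chi$. It follows that

$$(1-t)(\varphi+\psi_r)+\chi\in\Phi,$$

and so $\rho^*\ge(1-t)\varphi(S)=(1-t)\bar\rho$. Let $t\downarrow0$. $\square$

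This completes the proof of the main theorem. The supplementary results use the classical Jackson-type kernels, which we now recall.

For integers $N\ge1$ and $q\ge2$, put

$$\Delta_N(\xi):=\sum_{|k|\le N}e^{ik\xi},\qquad Z:=\int\Delta_N^{2q}\,d\xi,\qquad\kappa_{N,q}:=\Delta_N^{2q}/Z.$$

All angular integrals are over $[-\pi,\pi]$. Since $|\Delta_N|\le2N+1$ and $\int\Delta_N^2=2\pi(2N+1)$, we have

$$\int|\Delta_N|^j\,d\xi\le2\pi(2N+1)^{j-1}\qquad(j\ge2).\tag{5.3}$$

Also $\Delta_N\ge N$ for $|\xi|\le1/N$, so $Z\ge2N^{2q-1}$. Together with $|\Delta_N(\xi)\sin(\xi/2)|\le1$, these bounds give

$$\int|\sin(\xi/2)|^j\,\kappa_{N,q}(\xi)\,d\xi\le C_qN^{-j}\qquad(0\le j\le2q-2).\tag{5.4}$$

**PROOF OF THEOREM 3.7.** The growth condition was used only to obtain (5.2), so it suffices to construct new measures $\psi_r$ with that property. Fix $q\ge2$ with $2q-2\ge D$. Put $N:=\lfloor r/(nq)\rfloor$, $R:=\sqrt{A(r)}$ and $\kappa:=\kappa_{N,q}$. Then $R/N\to0$, and we may assume $1\le R\le N$.

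With $s=R\cos\omega$, we can write $\Delta_N(\tau\mp\omega)^q=a_\tau(s)\pm b_\tau(s)\sin\omega$, where $a_\tau$ and $b_\tau$ are real polynomials of degrees at most $qN$ and $qN-1$. Thus

$$H_\tau(s):=\frac{\kappa(\tau-\omega)+\kappa(\tau+\omega)}2=\frac{a_\tau(s)^2+(1-s^2/R^2)\,b_\tau(s)^2}{Z}.$$

Since $R^2-x_i^2\in T_1(R)$, we have $H_\tau(x_i)\in T_{qN}(R)$. By (2.1), $L_{z^r}\big(\prod_iH_{\tau_i}(x_i)\big)$ is a nonnegative density on $[-\pi,\pi]^n$. Let $\psi_r$ be the image of the corresponding measure under $\tau\mapsto(R\cos\tau_i)_{i\le n}$. Then

$$\int x^\alpha d\psi_r=L_{z^r}\Big(\prod_ip_{\alpha_i}(x_i)\Big),\qquad p_j(s):=\int(R\cos\tau)^jH_\tau(s)\,d\tau.$$

Substituting $\tau=\xi\pm\omega$ gives

$$p_j(s)=\sum_{0\le 2l\le j}\binom j{2l}s^{j-2l}(R^2-s^2)^l\int\cos^{j-2l}\xi\,\sin^{2l}\xi\;\kappa(\xi)\,d\xi.$$

Let $j\le D$. By (5.4), the last integral is $O(N^{-2l})$ for $l\ge1$. For $l=0$ it is $1+O(N^{-2})$, because $|1-\cos^j\xi|\le2j\sin^2(\xi/2)$. Hence $p_j(s)-s^j$ is a combination of $s^j,s^{j-2},\dots$ with coefficients $O(R^2/N^2)$.

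For $\alpha\in\Gamma$, the difference in (5.2) is therefore a combination of the $z^r_\beta$ with $\alpha-\beta\in2\mathbb N^n$, with coefficients tending to zero. By stability these $\beta$ lie in $\Gamma$. So $z_\beta^r=\gamma_\beta-y_\beta^r$, which is bounded by (5.1). This proves (5.2). $\square$

**PROOF OF PROPOSITION 4.1.** The letter $C$ denotes positive absolute constants, and $f_\beta$ is the coefficient of $v^\beta$ in $f$.

Let $\eta$ be the law of $(r\sin\xi_1,r\sin\xi_2)$, where $\xi_1,\xi_2$ are independent with density $\kappa_{r,4}$. By (5.4), its absolute moments of order at most 6 are bounded by $C$. We claim that

$$\sum_{|\beta|\le6}f_\beta^2\le C\int f^2\,d\eta\qquad(\deg f\le r).\tag{5.5}$$

Indeed, the trigonometric polynomial

$$h(\xi):=f(r\sin\xi_1,r\sin\xi_2)\,\frac{\Delta_r(\xi_1)^4\Delta_r(\xi_2)^4}{(2r+1)^8}$$

has degree at most $5r$ in each variable. By (5.3), $\int h^2\,d\xi\le(2\pi)^2(2r+1)^{-2}\int f^2d\eta$. By Parseval's identity and the Cauchy–Schwarz inequality, the moduli of its Fourier coefficients sum to at most $5\|f\|_{L^2(\eta)}$. So the Taylor coefficients of $v\mapsto h(v/r)$ at $0$, up to order 6, are bounded by $C\|f\|_{L^2(\eta)}$.

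Now $r\sin(t/r)=t+\cdots$ and $\Delta_r(t/r)/(2r+1)=1+\cdots$ have all their Taylor coefficients in $[-1,1]$. Thus the coefficients just bounded are obtained from $(f_\beta)_{|\beta|\le6}$ by a triangular matrix of fixed size, with unit diagonal and entries bounded uniformly in $r$. Its inverse is also uniformly bounded, which proves (5.5).

For $\ell\ge1$, let $\nu$ be $\ell^{-7}$ times the image of $\eta$ under $v\mapsto\ell v$. Its absolute moments up to order 6 are at most $C/\ell$. Write $[p]$ for the part of $p$ of degree at most 6, and define an extension of $\Lambda$ by

$$L_r(p):=\int p\,d\nu+\Lambda([p])-\int[p]\,d\nu.$$

Let $w$ be either $1$ or $1-\|v\|^2/(2\ell r)^2$. In both cases $w\ge1/2$ on the support of $\nu$. Let $\deg f\le r$, and let $a$ and $b$ be the Euclidean norms of $(f_\beta)_{|\beta|\le3}$ and $(f_\beta)_{4\le|\beta|\le6}$. We have three estimates.

1. By (5.5) applied to $f(\ell v)$, we have $\int wf^2d\nu\ge\ell b^2/C$.
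2. By (4.1), $\Lambda([f^2])\ge a^2/C-Cab$, since truncation removes any product of two terms of degree at least 4.
3. Both $\Lambda([(w-1)f^2])$ and $\int[wf^2]\,d\nu$ are at most $C(a^2+b^2)/\ell$ in absolute value.

Therefore

$$L_r(wf^2)\ge\frac{a^2+\ell b^2}C-Cab-\frac{C(a^2+b^2)}\ell.$$

For a sufficiently large $\ell$, independent of $r$, the right side is nonnegative for all $a,b$. Take $K:=2\ell$. $\square$

**PROOF OF THEOREM 4.2.** In both cases $S$ will be centered at the origin, and $y$ will be the moment vector of $\frac1{10}\delta_0$. This vector satisfies its matrix constraints and has $y_0=1/10$.

(a) Choose $\lambda>0$ with $A(r)\ge(\lambda Kr)^2$ for infinitely many $r$. Let $S:=\{\lambda^2/4-\|x\|^2\ge0\}$, and let $\gamma_\alpha:=\int(\lambda v)^\alpha d\mu_1$ for $|\alpha|\le6$. By Example 1, $\gamma$ is interior and $\rho^*\le1/20$.

For those $r$, define $z$ by $L_z(p):=L_r(p(\lambda v))$. Proposition 4.1 gives the matrix constraints on $z$. The definition of $\Lambda$ gives $y_\alpha+z_\alpha=\gamma_\alpha$ on $\Gamma$. So $(y,z)$ is feasible.

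(b) Choose an integer $k\ge1$ with $(A(r)/2)^{k+1}\ge(Kr)^2$ for infinitely many $r$. For $A(r)=r$, one may take $k=2$. In $\mathbb R^3$, put

$$S:=\{\tfrac14-\|x\|^2\ge0\},\qquad\Gamma:=\{(\beta,k|\beta|)\mid\beta\in\mathbb N^2,\ |\beta|\le6\},\qquad\gamma_{(\beta,k|\beta|)}:=\int v^\beta d\mu_1.$$

The prescribed monomials are $\Pi(x)^\beta$, where $\Pi(x):=(x_1x_3^k,x_2x_3^k)$. Since $\Pi(v,1)=v$, the moment space is that of Example 1, so $\gamma$ is interior. Since $\Pi$ maps $S$ into the disk of radius $1/2$, we also have $\rho^*\le1/20$.

For the chosen $r$, put $\tau:=\sqrt{A(r)/2}$ and define

$$L_z(p):=L_r\big(p(v/\tau^k,\tau)\big).$$

This substitution sends $\Pi(x)^\beta$ to $v^\beta$, so $y_\alpha+z_\alpha=\gamma_\alpha$ on $\Gamma$. It does not raise degrees, and it sends $\theta_r$ to $\tau^{-2k}(\tau^{2k+2}-\|v\|^2)$. Since $\tau^{k+1}\ge Kr$, Proposition 4.1 gives the matrix constraints on $z$. Thus $(y,z)$ is feasible, and $\sup\mathbb Q_r\ge1/10$. $\square$

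## REFERENCES

[1] BERR, R. and WÖRMANN, T. (2001). Positive polynomials on compact sets. *Manuscripta Math.* **104** 135–143.

[2] BLOMENHOFER, A. T., GRIBLING, S., HENRION, D., KORDA, M., KUMAR, P., MAGRON, V., SLOT, L., VARGAS, L. F. and VERA, J. (2026). Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638.

[3] DE KLERK, E. and LAURENT, M. (2010). Error bounds for some semidefinite programming approaches to polynomial minimization on the hypercube. *SIAM J. Optim.* **20** 3104–3120.

[4] DIACONIS, P. and FREEDMAN, D. (1980). Finite exchangeable sequences. *Ann. Probab.* **8** 745–764.

[5] DOHERTY, A. C. and WEHNER, S. (2012). Convergence of SDP hierarchies for polynomial optimization on the hypersphere. arXiv:1210.5048.

[6] HILDEBRANDT, T. H. and SCHOENBERG, I. J. (1933). On linear functional operations and the moment problem for a finite interval in one or several dimensions. *Ann. of Math.* **34** 317–328.

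[7] ISII, K. (1963). On sharpness of Tchebycheff-type inequalities. *Ann. Inst. Statist. Math.* **14** 185–197.

[8] KRIVINE, J.-L. (1964). Anneaux préordonnés. *J. Analyse Math.* **12** 307–326.

[9] LASSERRE, J. B. (2002). Bounds on measures satisfying moment conditions. *Ann. Appl. Probab.* **12** 1114–1137.

[10] LASSERRE, J. B. (2004). Correction: Bounds on measures satisfying moment conditions. *Ann. Appl. Probab.* **14** 1603.

[11] LASSERRE, J. B. (2008). A semidefinite programming approach to the generalized problem of moments. *Math. Program.* **112** 65–92.

[12] LAURENT, M. and SLOT, L. (2023). An effective version of Schmüdgen's Positivstellensatz for the hypercube. *Optim. Lett.* **17** 515–530.

[13] PUTINAR, M. (1993). Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.* **42** 969–984.

[14] REZNICK, B. (2000). Some concrete aspects of Hilbert's 17th problem. *Contemp. Math.* **253** 251–272.

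[15] RICHTER, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Bl. Deutsch. Ges. Versicherungsmath.* **3** 147–162.

[16] SCHMÜDGEN, K. (2017). *The Moment Problem*. Springer, Cham. Revised Chapter 12: arXiv:2309.10052.

[17] SCHWEIGHOFER, M. (2005). Optimization of polynomials on compact semialgebraic sets. *SIAM J. Optim.* **15** 805–825.

[18] STENGLE, G. (1974). A Nullstellensatz and a Positivstellensatz in semialgebraic geometry. *Math. Ann.* **207** 87–97.

[19] TACCHI, M. (2022). Convergence of Lasserre's hierarchy: the general case. arXiv:2011.08139.
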